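# Codebook collapse in Gossip K-means: lower bounds from convex hull peeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gossip K-means algorithm of Fellus, Picard and Gosselin, each of $N$ nodes draws its own initial codebook, and clusters with the same index are then merged. We show that this start causes a large loss even when aggregation is exact. We consider $n$ independent samples from a bounded density with bounded support, in fixed dimension $D\ge2$. We assume that $\min(N,n/K)\ge\ln^6K$ and that empty clusters keep their codewords. If the mean lies outside the support and no codeword is shifted, then with high probability only $(\ln K)^{(D-1)/2+o(1)}$ of the $K$ codewords ever receive a sample again, and this exponent is exact. The error stays above $c/\ln K$, whereas a shared initial codebook has expected error $O(K^{-2/D})$. Codeword-shifting needs $K^{1-o(1)}$ iterations to close the gap. For $D\ge3$ and sufficiently many nodes, $K^{2/(D+1)-o(1)}$ iterations are needed wherever the mean lies. The results include centralized K-means with Random Partition initialization.

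## I. INTRODUCTION

Large codebooks are often learned from data spread over many machines. For a set $X$ of $n$ samples in $\mathbb R^D$, the quality of a codebook $\mathcal M=\{\mu_1,\dots,\mu_K\}$ is measured by

$$\mathrm{MSE}(\mathcal M)=\frac1n\sum_{x\in X}\min_k\|x-\mu_k\|^2 .$$

Fellus, Picard and Gosselin [1] minimize this error by alternating local assignments with sum-weight Gossip. Their main theorem gives a number of messages above which an iteration reproduces a centralized K-means iteration. They suggest that fewer messages may suffice.

We ask how well the algorithm can do if aggregation is exact and free. The obstacle is its initialization. Nodes draw their codebooks independently, so an index $k$ refers to unrelated regions at different nodes. The first aggregation sends all codewords into a small, nearly Gaussian cloud around the mean of the data. Samples far from this cloud can only be assigned to codewords near the boundary of its convex hull. K-means must therefore peel the cloud layer by layer.

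Under the assumptions of the abstract, we prove that peeling stops after a bounded number of layers when the mean is outside the support. This happens, for instance, for uniform data on an annulus or on two disjoint balls of equal radius. For $D\ge3$ and enough nodes, we also bound the speed of peeling wherever the mean lies. Thus the equivalence in [1] cannot be strengthened to equivalence, even within a constant factor in MSE, with centralized K-means started from one node's codebook.

Section II reviews earlier work and Section III fixes the model. Section IV gives bounds for fixed datasets. Section V applies them to random data and shows in what sense they are sharp. Section VI concludes.

## II. RELATED WORK

### A. Centralized K-means and its initialization

Lloyd's method can take exponentially many iterations on specially constructed planar instances [2]. Lederman et al. [3] show that, for two noisy Gaussian clusters in high dimension, approximately balanced partitions are already fixed points. Our regime is fixed dimension and many clusters, and the bounds hold for every distribution in a broad class.

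The closest earlier work concerns Random Partition initialization, which gives each sample an independent uniform label. Experimental studies observe that it places the centroids near the middle of the data [4], [5]. We know of no earlier theorem on how many of these centroids survive or how fast they spread.

### B. Distributed clustering

Armacki et al. [6] study the effect of initialization on a distributed clustering method and propose a seeding procedure that uses communication. In the synthetic experiments of [1], the centralized baseline starts from the first consensus codebook. Both runs then share the collapse, so that comparison cannot detect it.

### C. Convex layers of random points

The first convex layer of a finite set consists of the vertices of its hull. Later layers are obtained by removing these vertices and repeating.

The hull of $K$ independent Gaussian points has order $(\ln K)^{(D-1)/2}$ vertices on average [7]. Dalal [8] showed that $K$ uniform points in a ball have order $K^{2/(D+1)}$ layers on average, and Calder and Smart [9] found the limit shape of peeling. Our use of thin spherical caps comes from this literature.

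These theorems do not directly apply here. Our codewords are dependent, they are only approximately Gaussian, and shifting removes some of them adaptively.

## III. GOSSIP K-MEANS WITH EXACT AGGREGATION

Let $D\ge2$ be fixed, let $K$ be large, and write $\ell=\ln K$. The samples are distinct and lie in a ball of diameter 1. Unless stated otherwise, the origin is their mean, so $\|x\|\le1$.

### A. Initialization

Node $i$ uses its own codebook to split its samples into $K$ local clusters, some possibly empty. When the codewords are drawn independently from one law, their order is uniformly random.

We therefore fix arbitrary local clusters $\mathcal C_{i1},\dots,\mathcal C_{iK}$ and give index $k$ to $\mathcal C_{i,\pi_i(k)}$. Here $\pi_1,\dots,\pi_N$ are independent uniform permutations. Put

$$w_{ij}=\frac Kn|\mathcal C_{ij}|,\qquad s_{ij}=\frac Kn\sum_{x\in\mathcal C_{ij}}x,\qquad W_k=\sum_iw_{i,\pi_i(k)},\qquad S_k=\sum_is_{i,\pi_i(k)}.$$

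The first consensus codebook $\mathcal M(1)$ has codewords $\mu_k(1)=S_k/W_k$. Note that $\mathbb EW_k=1$ and $\mathbb ES_k=0$.

### B. Iterations and codeword-shifting

Iteration $\tau\ge1$ turns $\mathcal M(\tau)$ into $\mathcal M(\tau+1)$ in three steps.

1. Each sample is assigned to a nearest codeword, and the squared error of each cluster is recorded.
2. The codeword of each nonempty cluster moves to its centroid. The other codewords stay in place, a case that [1] leaves unspecified.
3. Optionally, one codeword with the smallest recorded error is *shifted* to another position.

We allow any trigger and any destination in step 3, which covers the rule of [1]. We write $\mathrm{MSE}(\tau)$ for $\mathrm{MSE}(\mathcal M(\tau))$.

All codewords of $\mathcal M(1)$ start *dormant*. A codeword becomes permanently *awake* when it receives a sample or is shifted. Let $A(\tau)$ be the number of awake codewords after iteration $\tau$, and let $J(\tau)\le\tau$ be the number of shifts so far. At most $A(\tau)$ clusters are nonempty at iteration $\tau$.

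### C. Parameters of an instance

Let $\Gamma$ be the covariance matrix of $S_1$, assumed positive definite. We use the following parameters:

- $b=\max_{i,j}w_{ij}$, the relative size of the largest local cluster;
- $\sigma^2$, the smallest eigenvalue of $\Gamma$;
- $\kappa$, an upper bound on the condition number of $\Gamma$;
- $\delta>0$, a lower bound on $\min_{x\in X}\|x\|$.

They determine the horizon

$$T=\frac{c_0\,\delta\,\sigma}{b\,\ell^{3/2}},\tag{1}$$

where $c_0>0$ is a sufficiently small constant depending on $D$ and $\kappa$.

## IV. LOWER BOUND ANALYSIS

In this section only the permutations are random. We assume $T\ge1$, and constants $c,C$ depend only on $D$ and $\kappa$. We first describe the initial cloud, then show how its outer codewords shield the inner ones. All proofs are in Appendix A.

Set $Z_k=\Gamma^{-1/2}S_k$. Although these points are dependent, their counts have exponential tails for every $N$.

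**Lemma IV.1.** *Let $\nu$ be the number of indices $k$ for which $Z_k$ lies in a given Borel set, and let $\lambda=\mathbb E\nu$. Then*

$$\mathbb P[\nu\le\lambda/5]\le e^{-\lambda/5},\qquad \mathbb P[\nu\ge5\lambda']\le e^{-\lambda'}\quad\text{for all }\lambda'\ge\lambda .$$

Fix a large constant $C_1$, and then a much larger constant $C_2$, both depending on $D$. Define

$$\Phi(t,y)=C_2\,y\,t^{(D+1)/2}\ell^{(D-1)/2}.$$

A pair of positive integers $(t,y)$ is *admissible* if $t\le T$, $y\ge(D+4)\ln(t\ell)$ and $\Phi(t,y)<K$. For such a pair there is a unique $r\in[1,\sqrt{2\ell}]$ with

$$Ke^{-r^2/2}/r=C_1\,y\,t^{(D+1)/2}.\tag{2}$$

Put $\omega=1/(tr)$ and $r_j=r+j\omega$ for $0\le j\le2t$. Thus $r_{2t}=r+2/r\le3r$. For a unit vector $v$ and $1\le j\le2t$, define the cap

$$H_j(v)=\{z:\ \|z\|\le r_j,\ \langle z,v\rangle\ge r_{j-1}+\omega/2\}.$$

**Lemma IV.2.** *There is an event $\mathcal E$ of probability at least $1-C/\ell$ on which the following hold.*

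*(a) For every $k$, $\|Z_k\|^2\le2\ell+D\ln\ell\le4\ell$ and $|W_k-1|\le3\sqrt{b\ell}\le1/2$.*

*(b) For every admissible pair, at most $\Phi(t,y)/2$ of the $Z_k$ have norm greater than $r$, and every cap $H_j(v)$ contains more than $y$ of them.*

Given an admissible pair, call codeword $k$ *inner* if $\|Z_k\|\le r_{2t}$. A *breach* is an iteration in which a dormant inner codeword receives a sample. For a sample $x$, write $v(x)=\Gamma^{1/2}x/\|\Gamma^{1/2}x\|$.

**Lemma IV.3.** *Assume $\mathcal E$ and let $(t,y)$ be admissible. Suppose that iterations $1,\dots,\tau$ contain at most $t$ breaches and at most $ty$ shifts. Then $A(\tau)\le\Phi(t,y)$. Moreover, whenever a dormant inner codeword $k$ receives a sample $x$ in these iterations, $\langle Z_k,v(x)\rangle>r$.*

To limit the number of breaches, we charge each one a fixed decrease of the MSE. Let $d_\tau(x)$ be the distance from $x$ to $\mathcal M(\tau)$.

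**Lemma IV.4.** *If $A(\tau)<K$, then*

$$\mathrm{MSE}(\tau)-\mathrm{MSE}(\tau+1)\ \ge\ \frac1{2n}\sum_{x\in X}\big(d_\tau(x)-d_{\tau+1}(x)\big)_+^2-\frac{J(\tau)-J(\tau-1)}n .$$

These lemmas give two bounds. The first limits the speed of peeling.

**Theorem IV.5.** *On $\mathcal E$, for all $\tau\le T$,*

$$A(\tau)\le C(\tau\ell)^{(D+1)/2}.$$

The second holds at all times, provided that no sample is isolated.

**Theorem IV.6.** *Let $a=\delta/(4\sqrt\kappa)$. Suppose that every ball of radius $a^2/8$ centered at a sample contains at least $pn$ samples, and that $t_0=\lfloor64/(pa^4)\rfloor+1\le T$. On $\mathcal E$, for all $\tau\ge1$,*

$$A(\tau)\le C\,t_0^{(D+1)/2}\big(J(\tau)+\ln(t_0\ell)\big)\,\ell^{(D-1)/2}.$$

## V. RANDOM DATASETS

Let $P$ be a law on a ball of diameter 1, with mean $\bar\mu$ and density at most $f$. Each node holds $m$ independent samples from $P$, so $n=Nm$. Independently, it draws $K$ independent codewords from a law $Q$. We assume that $Q$ has a density on the same ball and that $P\le fQ$. Both $Q=P$ and the uniform law qualify. For $m=1$, this is exactly Random Partition initialization.

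Throughout this section except in Theorem V.4, we assume

$$N_*:=\min(N,n/K)\ge\ell^6 .$$

Constants may now depend on $P$ and $Q$. "With high probability" means with probability tending to 1 as $K\to\infty$, uniformly in $N$ and $m$.

**Lemma V.1.** *A single codebook drawn from $Q$ has expected MSE at most $4fK^{-2/D}$. Moreover, with high probability:*

*(i) the sample mean is within $\sqrt{\ell/n}$ of $\bar\mu$;*

*(ii) $b\le C\ln(KN_*)/N_*$, and all eigenvalues of $\Gamma$ lie in $[c/N_*,C/N_*]$;*

*(iii) every ball of radius $h\ge h_0:=\frac14(4fK)^{-1/D}$ contains at most $2f(4h)^Dn$ samples, and $\mathrm{MSE}(\tau)\ge cA(\tau)^{-2/D}$ for all $\tau$.*

So the optimal error has order $K^{-2/D}$, and nodes that share their initial codebook attain this order in expectation before any iteration.

### A. Mean outside the support

**Theorem V.2.** *Suppose that $\bar\mu$ is outside the support of $P$. With high probability, iteration 1 has at least $c(\ell/\ln\ell)^{(D-1)/2}$ nonempty clusters, and for all $\tau\ge1$,*

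$$A(\tau)\le C\big(J(\tau)+\ln\ell\big)\,\ell^{(D-1)/2}.$$

*In particular:*

1. *Without shifting, $A(\tau)=(\ln K)^{(D-1)/2+o(1)}$ and $\mathrm{MSE}(\tau)\ge c/\ln K$ at every iteration.*
2. *Reaching error $O(K^{-2/D})$ requires $\Omega\big(K/(\ln K)^{(D-1)/2}\big)$ shifts, and at least as many iterations.*

Without shifting, the error therefore exceeds the optimal order by a factor $\Omega(K^{2/D}/\ln K)$. A single codeword at the mean is worse by at most a further factor $O(\ln K)$.

### B. Arbitrary position of the mean

For $D\ge3$ and large $N$, the cloud is small even compared with the gaps between samples.

**Theorem V.3.** *Let $D\ge3$ and $\tau_{\max}=c\sqrt{N_*}/(n^{1/D}\ln^3n)$. With high probability, for all $\tau\le\tau_{\max}$,*

$$A(\tau)\le C(\tau\ell)^{(D+1)/2},\qquad \mathrm{MSE}(\tau)\ge c(\tau\ell)^{-(D+1)/D}.$$

*Hence waking half of the codewords, or reaching error $O(K^{-2/D})$, requires $\Omega\big(\min\{\tau_{\max},\,K^{2/(D+1)}/\ln K\}\big)$ iterations.*

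For fixed $K$ and $m$, $\tau_{\max}\to\infty$ as $N\to\infty$. In that limit, the time needed to wake the codewords can be identified exactly.

**Theorem V.4.** *Let $D\ge3$. Suppose that the density of $P$ is bounded below by a positive constant near $\bar\mu$, and that no codeword is shifted. Fix $K$ and $m$, and let $N\to\infty$.*

*With probability tending to 1, each iteration $\tau$ wakes exactly the $\tau$-th convex layer of $\mathcal M(1)$. The time needed to wake all codewords converges in law to the number $L_K$ of convex layers of $K$ independent standard Gaussian points. Finally, $L_K\le CK^{2/(D+1)}\ell^{3/2}$ with probability tending to 1 as $K\to\infty$.*

The exponent $2/(D+1)$ for waking the codewords is thus sharp. We do not claim that the MSE exponent in Theorem V.3 is sharp.

## VI. CONCLUSION

With exact aggregation and independent initial codebooks, Gossip K-means begins by collapsing its codebook. For the random data of Section V with the mean outside the support, all but polylogarithmically many codewords stay dormant unless shifting is used. Nearly $K$ shifts are then needed to reach the optimal order of error. Drawing one common codebook, for example from a shared seed, avoids this loss.

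Our results concern fixed dimension and at most one shift per iteration. They do not cover very small message budgets, under which different nodes see different hulls. Whether such aggregation noise speeds up recovery remains open.

## APPENDIX A: PROOFS

Besides textbook facts, we use two published results.

**Permanent inequality [10].** If $\pi$ is a uniform permutation of $\{1,\dots,K\}$ and $F_1,\dots,F_K\ge0$, then

$$\mathbb E\prod_kF_k(\pi(k))\le\prod_k\Big(\frac1K\sum_jF_j^{\,(k)}\Big)^{1/2},\qquad\text{where }F_j^{\,(k)}=F_k(j)^2 .$$

**Gaussian approximation [11].** Let $Z$ be a sum of independent centered vectors in $\mathbb R^D$, each of norm at most $\rho$. Let $G$ be a centered Gaussian vector with the same covariance. For every Borel set $B$ with $\varepsilon$-neighborhood $B^\varepsilon$,

$$\mathbb P[Z\in B]\le\mathbb P[G\in B^\varepsilon]+C_D\,e^{-\varepsilon/(C_D\rho)} .$$

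The same holds with $Z$ and $G$ exchanged.

### A. Proof of Lemma IV.1 (counts)

For $F\ge0$ on $\{1,\dots,K\}^N$, apply the permanent inequality successively to $\pi_N,\dots,\pi_1$, conditioning on the remaining permutations. This gives

$$\mathbb E\prod_kF(\pi_1(k),\dots,\pi_N(k))\le\Big(K^{-N}\sum_{j_1,\dots,j_N}F(j_1,\dots,j_N)^2\Big)^{K/2}.$$

Each $Z_k$ is the same function of $(\pi_1(k),\dots,\pi_N(k))$. Take $F=e^{u}$ when that function lies in the given set, and $F=1$ otherwise. Then

$$\mathbb Ee^{u\nu}\le\big(1+(e^{2u}-1)\lambda/K\big)^{K/2}\le\exp\big((e^{2u}-1)\lambda/2\big).$$

Thus $\mathbb Ee^{-\nu}\le e^{-2\lambda/5}$ and $\mathbb Ee^{\nu}\le e^{4\lambda}$. Markov's inequality gives both claims. ∎

### B. Proof of Lemma IV.2 (shape of the cloud)

We have $\|s_{ij}\|\le w_{ij}\le b$ and $\sum_{i,j}w_{ij}=K$. Hence $\operatorname{tr}\Gamma\le b$ and $\operatorname{Var}W_k\le b$. With $\beta=b/\sigma$, definition (1) gives

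$$\sigma\le\sqrt b\le\beta,\qquad \frac{\beta\ell}{\delta}\le\frac{c_0}{t\sqrt\ell}\quad(1\le t\le T).\tag{3}$$

For an admissible pair, the last quantity is at most $\sqrt2\,c_0\,\omega$.

The centered summands of $Z_1$ have norm at most $2\beta$. Apply [11] with $\varepsilon=C\beta\ell$, so that the additive error is at most $K^{-3}$. Here $G$ is standard Gaussian. For small $c_0$, (3) gives $\varepsilon\le1/(4\sqrt\ell)$, and also $\varepsilon\le\omega/8$ for every admissible pair. We use the standard tail bound

$$\mathbb P\big[\|G\|\ge R-1/(2R)\big]\le CR^{D-2}e^{-R^2/2}\qquad(R\ge1).\tag{4}$$

*Part (a).* Take $R^2=2\ell+D\ln\ell$ in (4). A union bound shows that some $\|Z_k\|$ exceeds $R$ with probability at most $C/\ell$. By (3), $3\sqrt{b\ell}\le1/2$. Bernstein's inequality then gives $\mathbb P[|W_k-1|>3\sqrt{b\ell}]\le2K^{-3}$.

*Part (b).* Fix an admissible pair. By (2) and (4), the expected number of points of norm greater than $r$ is at most

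$$CKr^{D-2}e^{-r^2/2}+K^{-2}=CC_1\,y\,t^{(D+1)/2}r^{D-1}+K^{-2}\le\Phi/10,$$

provided $C_2$ is large. We may also assume $\Phi/10\ge y$. By Lemma IV.1, the count exceeds $\Phi/2$ with probability at most $e^{-y}$.

Take a net of the unit sphere with mesh $\omega/(8r_{2t})$ and at most $(Ct\ell)^D$ points. Every cap $H_j(v)$ contains, for some $v'$ in the net, the set

$$H'=\{\|z\|\le r_j,\ \langle z,v'\rangle\ge r_{j-1}+5\omega/8\}.$$

In turn, $H'$ contains the $\varepsilon$-neighborhood of

$$H''=\{\|z\|\le r_j-\omega/8,\ \langle z,v'\rangle\ge r_{j-1}+3\omega/4\}.$$

The set $H''$ is a cap of height $\omega/8$ in a ball of radius at least $r$. Its volume is at least $c\,\omega(r\omega)^{(D-1)/2}=c\,t^{-(D+1)/2}/r$. The Gaussian density on it is at least $ce^{-r^2/2}$, because $r_{2t}^2/2\le r^2/2+4$.

By (2), the expected number of points in $H'$ is at least $cC_1y-K^{-2}\ge5y$ for large $C_1$. By Lemma IV.1, $H'$ contains at most $y$ points with probability at most $e^{-y}$.

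Part (b) therefore fails for this pair with probability at most $C(t\ell)^{D+1}e^{-y}$. Summing over $y\ge(D+4)\ln(t\ell)$ and $t\ge1$ gives at most $C/\ell^3$. ∎

### C. Proof of Lemma IV.3 (peeling)

Suppose that $k$ and $l$ are dormant and that $x$ is assigned to $k$. By Lemma IV.2(a),

$$2\langle x,\mu_l-\mu_k\rangle\le\|\mu_l\|^2\le16\kappa\sigma^2\ell .$$

Now $\mu_l=\Gamma^{1/2}Z_l/W_l$ and $\|\Gamma^{1/2}x\|\ge\sigma\delta$. Also $\|Z_l/W_l-Z_l\|\le12\sqrt b\,\ell$, and likewise for $k$. Using (3), with $c_0$ small, we get

$$\langle Z_l-Z_k,v(x)\rangle\le\frac{8\kappa\sigma\ell}\delta+24\sqrt b\,\ell\le\frac{32\kappa\beta\ell}\delta<\frac\omega2 .\tag{5}$$

The $2t$ shells $\{r_{j-1}<\|z\|\le r_j\}$ are disjoint, and shell $j$ contains all caps $H_j(v)$. Since there are at most $ty$ shifts, we can choose shells $j_1>\dots>j_t$ that each contain at most $y$ points $Z_l$ whose codewords are shifted by time $\tau$.

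We claim that at the $q$-th breach, every dormant codeword $k$ receiving a sample $x$ satisfies

$$\langle Z_k,v(x)\rangle>r_{j_q-1}.\tag{6}$$

Assume this for the earlier breaches. A codeword previously woken by a sample either is not inner or was woken at an earlier breach. In both cases its point has norm greater than $r_{j_q}$. So no codeword with its point in $H_{j_q}(v(x))$ has yet been woken by a sample.

This cap contains more than $y$ points, and at most $y$ of their codewords have been shifted. It thus contains some $Z_l$ with $l$ dormant. Inequality (5) now gives (6).

The second assertion follows, since $r_{j_q-1}\ge r$. In particular, every codeword woken by a sample has $\|Z_k\|>r$. Hence $A(\tau)\le\Phi/2+ty\le\Phi$. ∎

### D. Proof of Lemma IV.4 (decrease of the error)

Consider a nonempty cluster whose codeword is not shifted. Let $\mu$ be its old codeword and $g$ its centroid. For $x$ in the cluster, put $e(x)=\|x-g\|-d_{\tau+1}(x)\ge0$. Summing over the cluster,

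$$\sum d_\tau(x)^2=\sum\big(\|x-g\|^2+\|\mu-g\|^2\big)\ge\sum\big(d_{\tau+1}(x)^2+e(x)^2+\|\mu-g\|^2\big).$$

The triangle inequality gives $d_\tau(x)-d_{\tau+1}(x)\le e(x)+\|\mu-g\|$. Therefore

$$e(x)^2+\|\mu-g\|^2\ge\tfrac12\big(d_\tau(x)-d_{\tau+1}(x)\big)_+^2 .$$

Since $A(\tau)<K$, some cluster is empty. A shifted codeword therefore has recorded error zero. Its cluster has at most one sample, and that sample has $d_\tau(x)=0$. It also has $d_{\tau+1}(x)\le1$, because a dormant codeword remains in the convex hull of $X$. Adding up the clusters proves the lemma. ∎

### E. Proof of Theorems IV.5 and IV.6 (number of awake codewords)

Theorem IV.5 is trivial for $\tau>K$. Otherwise take $t=\tau$ and $y=\lceil(D+4)\ln(\tau\ell)\rceil\le C\ell$. Either $\Phi(t,y)\ge K$ or Lemma IV.3 applies. In both cases $A(\tau)\le\Phi(t,y)$, as required.

For Theorem IV.6, fix $\tau$ and take $t=t_0$ and $y=J(\tau)+\lceil(D+4)\ln(t_0\ell)\rceil$. We may again assume $\Phi(t,y)<K$. By Lemma IV.3, it suffices to show that fewer than $t_0$ breaches occur by time $\tau$.

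Suppose otherwise, and stop the run at the end of breach number $t_0$. Lemma IV.3 applies to the stopped run. In particular a dormant codeword remains, so Lemma IV.4 applies to each of its iterations.

Consider a breach at time $\tau'$, in which a dormant inner codeword $k$ receives a cluster with centroid $g$. Every sample $x$ of this cluster satisfies

$$\langle S_k,x\rangle=\langle Z_k,\Gamma^{1/2}x\rangle>r\sigma\delta .$$

Since $\|S_k\|\le3r\sigma\sqrt\kappa$, averaging gives $\|g\|\ge\delta/(3\sqrt\kappa)$. By (3), $\|\mu_k\|\le4\sigma\sqrt{\kappa\ell}\le\delta/(12\sqrt\kappa)$. Hence $\|g-\mu_k\|\ge a$.

The average of $\|x-\mu_k\|^2-\|x-g\|^2$ over the cluster equals $\|g-\mu_k\|^2$. All these distances are at most 1, so some sample $x_0$ of the cluster satisfies

$$\|x_0-\mu_k\|-\|x_0-g\|\ge a^2/2 .$$

Cluster $k$ has positive recorded error while some cluster is empty, so its codeword is not shifted. Thus $d_{\tau'}(x_0)-d_{\tau'+1}(x_0)\ge a^2/2$.

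The function $d_{\tau'}-d_{\tau'+1}$ is 2-Lipschitz. It is therefore at least $a^2/4$ on the ball of radius $a^2/8$ around $x_0$, which holds at least $pn$ samples. Each breach thus contributes at least $pa^4/32$ to the first term on the right in Lemma IV.4. Summing over the stopped run,

$$t_0\,pa^4/32\le\mathrm{MSE}(1)+J(\tau)/n\le2 .$$

Here we used $J(\tau)\le y<K\le n$, where $K\le n$ follows from $K/n\le b\le1$. This contradicts the definition of $t_0$. ∎

### F. Proof of Lemma V.1 (parameters of random data)

We start with two standard nearest-neighbor arguments; see [12].

*Packing.* Among $K+1$ independent points from $Q$, let $\rho_j$ be the distance from point $j$ to its nearest neighbor. The open balls of radii $\rho_j/2$ are disjoint and lie in a ball of radius 1. So $\mathbb E\rho_1^D\le2^D/(K+1)$, and Jensen's inequality gives $\mathbb E\rho_1^2\le4K^{-2/D}$. Since $P\le fQ$, the first assertion follows.

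*Stone's cones.* Let $V_j$ be the Voronoi cell of the $j$-th initial codeword of a node. Cover space by $\gamma=\gamma(D)$ cones of angular diameter less than $\pi/3$, with apex at that codeword. In each cone, $V_j$ extends no farther than the nearest other codeword in that cone. Therefore $\mathbb P[Q(V_j)>\gamma z]\le\gamma(1-z)^{K-1}$ for $0<z<1$. It follows that

$$\mathbb P[K\,P(V_j)>z]\le Ce^{-cz}\qquad(z>0).\tag{7}$$

*Part (i)* is Chebyshev's inequality.

*Part (ii).* Given the local codebook, $|\mathcal C_{ij}|$ is binomial with parameters $m$ and $P(V_j)$. By (7), Chernoff's bound and a union bound, with high probability all local clusters have size at most $C(1+m/K)\ln(NK)$. Since $N\le KN_*$, this proves the bound on $b$. Also by (7),

$$\mathbb Ew_{ij}^3\le C(K/n)^3\big(m/K+(m/K)^3\big)\le\frac C{NN_*^2}.\tag{8}$$

Define $\Gamma^\circ$ like $\Gamma$, but with samples centered at $\bar\mu$. It is a sum of independent matrices $\Gamma_i$, one per node. Fix a unit vector $u$, and put $\psi(x)=\langle x-\bar\mu,u\rangle$ and $a_j=\int_{V_j}\psi\,dP$. Expanding the variance over a uniform index gives

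$$\mathbb E\langle\Gamma^\circ u,u\rangle=N\Big(\frac Kn\Big)^2\Big[\frac mK\Big(1-\frac1K\Big)\int\psi^2dP+m(m-1)\,\mathbb E\frac1K\sum_ja_j^2\Big].\tag{9}$$

The last expectation is at most $C/K^2$, by (7). For a lower bound, compare $\psi$ on each cell with its value at the codeword. This yields

$$\sum_j|a_j|\ge\int|\psi|\,dP-2\int\operatorname{dist}(x,\text{codebook})\,dP(x).$$

The first term is bounded below uniformly in $u$, since $P$ has a density. The second has expectation $o(1)$, by packing. By Cauchy–Schwarz, the last expectation in (9) is at least $c/K^2$. So (9) has order $K/n+(1-1/m)/N$, which is of order $1/N_*$.

Next, $K^{-1}\sum_jw_{ij}=1/N$. Cauchy–Schwarz gives

$$(\operatorname{tr}\Gamma_i)^2\le\Big(\frac1K\sum_jw_{ij}^2\Big)^2\le\frac1{NK}\sum_jw_{ij}^3 .$$

By (8), each entry of $\Gamma^\circ$ has variance at most $C/(NN_*^2)$. Since $N\to\infty$, the eigenvalues of $\Gamma^\circ$ have order $1/N_*$ with high probability.

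Finally, recentering at the sample mean changes $S_1$ by $W_1$ times a fixed vector of norm at most $\sqrt{\ell/n}$. This changes the standard deviation of $\langle S_1,u\rangle$ by at most $\sqrt{b\ell/n}=o(N_*^{-1/2})$. Part (ii) follows.

*Part (iii).* Take a grid of side $h_0$. At most $CK$ cubes meet the support. Since $n/K\ge\ell^6$, Chernoff's bound shows that with high probability each holds at most $2fh_0^Dn$ samples. A ball of radius $h\ge h_0$ meets at most $(4h/h_0)^D$ cubes, which proves the first claim.

Consequently, for $A\le K$, any $A$ balls of radius $h_0(K/A)^{1/D}$ contain at most $n/2$ samples in total. Center them at the codewords of the nonempty clusters to obtain the bound on the MSE. ∎

### G. Proof of Theorems V.2 and V.3 (lower bounds for random data)

Condition on the data and the unordered local codebooks, and assume the conclusions of Lemma V.1. The indices are then given by independent uniform permutations, so Section IV applies. We can take $\kappa$ constant, and

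$$T\ge\frac{c\,\delta\sqrt{N_*}}{\ln(KN_*)\,\ell^{3/2}}.\tag{10}$$

*Theorem V.2.* By Lemma V.1(i), we may take $\delta$ to be half the distance from $\bar\mu$ to the support. Since $N_*\ge\ell^6$, (10) gives $T\to\infty$.

Cover the support by finitely many balls of radius $a^2/16$ centered in the support. Each has positive probability. With high probability, each holds at least $pn$ samples, for a constant $p>0$. Theorem IV.6 then applies with constant $t_0$ and gives the upper bound on $A(\tau)$.

For the lower bound, take $t=1$ and $y=\lceil(D+4)\ln\ell\rceil$. By (2), $r^2\ge2\ell-C\ln\ell$. At iteration 1 all codewords are dormant. If $x$ is assigned to $k$, apply (5) with a point of $H_1(v(x))$ to get $\langle Z_k,v(x)\rangle>r$.

Since $\|Z_k\|^2\le2\ell+D\ln\ell$, the sine of the angle between $Z_k$ and $v(x)$ is at most $\alpha=C\sqrt{\ln\ell/\ell}$. Cluster $k$ therefore lies within distance $\alpha\sqrt\kappa$ of the line spanned by $\Gamma^{-1/2}Z_k$. It can be covered by $C/\alpha$ balls of radius $C\alpha\ge h_0$, so it holds at most $C\alpha^{D-1}n$ samples. Hence at least $c\alpha^{-(D-1)}$ clusters are nonempty.

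Both numbered claims follow from these bounds and Lemma V.1(iii).

*Theorem V.3.* Put $\delta=n^{-1/D}\ell^{-1/2}$. The probability that some sample lies within $2\delta$ of $\bar\mu$ is $O(\ell^{-D/2})$. Since $D\ge3$ and $n\ge K$, we have $\sqrt{\ell/n}\le\delta$ for large $K$. So with high probability all samples are at distance at least $\delta$ from their mean.

As $KN_*\le n$, (10) gives $T\ge\tau_{\max}$. Apply Theorem IV.5 and Lemma V.1(iii). ∎

### H. Proof of Theorem V.4 (exact peeling)

*The limiting cloud.* Place the origin at $\bar\mu$ and put $Y_k=\sqrt N\mu_k(1)$. The local cluster sums $\xi_1,\dots,\xi_K$ of a node are centered and exchangeable. Expanding the square shows that

$$\Gamma_*:=\tfrac12\,\mathbb E(\xi_1-\xi_2)(\xi_1-\xi_2)^{\mathsf T}\succeq\tfrac mK\operatorname{Cov}(P)\succ0 .$$

By the central limit theorem and the law of large numbers, $(Y_k)$ has a Gaussian limit. By exchangeability, the differences in this limit are distributed as those of independent $\mathcal N(0,(K/m)^2\Gamma_*)$ points.

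Such points are almost surely in general position, where convex layers are stable under small perturbations. Layers are also invariant under invertible affine maps. So the number of layers of $\mathcal M(1)$ converges in law to $L_K$.

*A good event.* By general position, for small $\theta\in(0,1)$ and large $N$, the following hold with probability as close to 1 as desired. All $\|Y_k\|\le1/\theta$, and for every index set $U$ and every $k\in U$:

- If $Y_k$ is a vertex of $\operatorname{conv}(Y_U)$, some unit vector $u$ has $\langle Y_k-Y_l,u\rangle\ge\theta$ for all $l\in U\setminus\{k\}$.
- Otherwise, $\operatorname{conv}(Y_U)$ contains the ball of radius $\theta$ around $Y_k$.

Let the density of $P$ be bounded below on the ball $B(0,\varepsilon_1)$. Since $D\ge3$, with probability tending to 1 no sample has norm below $N^{-2/5}$. For each fixed $h>0$, also with probability tending to 1, every ball of radius $h$ inside $B(0,\varepsilon_1)$ holds at least $q(h)n$ samples, with $q(h)>0$.

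*Induction.* Suppose that at the start of iteration $\tau$, the dormant set $U$ is the complement of the first $\tau-1$ layers. Suppose also that all awake codewords have norm at least $\varepsilon_\tau\in(0,\varepsilon_1]$, a constant independent of $N$. This holds for $\tau=1$.

If $k\in U$ is not a vertex, then for every sample $x$ some $l\in U$ has $\langle Y_l-Y_k,x\rangle\ge\theta\|x\|$. For large $N$,

$$\|x-\mu_k\|^2-\|x-\mu_l\|^2\ge\frac{2\theta\|x\|}{\sqrt N}-\frac1{\theta^2N}>0 .$$

So $k$ stays dormant.

If $k$ is a vertex, consider the ball of radius $h=\theta^2\varepsilon_\tau/16$ around $\varepsilon_\tau u/4$. Its points have norm between $\varepsilon_\tau/8$ and $\varepsilon_\tau/3$. They satisfy $\langle Y_k-Y_l,x\rangle\ge\theta\varepsilon_\tau/8$ for all other $l\in U$. For large $N$, all samples in this ball are assigned to $k$, which wakes.

It remains to find $\varepsilon_{\tau+1}$ when some $l\in U$ stays dormant. The cluster of a previously awake codeword lies on its side of the bisector with $\mu_l$. So its updated position has norm at least $\varepsilon_\tau/3$.

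For a newly awake codeword $k$, every sample of its cluster satisfies

$$\langle Y_k,x\rangle\ge\max_{j\in U}\langle Y_j,x\rangle-o(1)\ge\langle Y_l,x\rangle+\theta\|x\|-o(1).$$

The average of $\|x\|$ over this cluster is at least $q(h)\varepsilon_\tau/8$, and $\|Y_k-Y_l\|\le2/\theta$. Its centroid therefore has norm at least $\theta^2q(h)\varepsilon_\tau/32$ for large $N$. This completes the induction, which has at most $K$ steps.

*The number of layers.* Let $\eta=K^{-2/(D+1)}$. With probability tending to 1, all $K$ Gaussian points have norm at most $2\sqrt\ell$. For integers $j\ge1$ with $j\eta\le3\sqrt\ell$, consider the caps

$$\{\|z\|\le j\eta,\ \langle z,v\rangle\ge(j-1)\eta\}.$$

Each lies in a cap of height $2\eta$ of the same ball, with direction in a fixed net of mesh $\eta/(3\sqrt\ell)$. The larger cap has Gaussian measure at most

$$C\eta^{(D+1)/2}(j\eta)^{(D-1)/2}e^{-((j-2)_+\eta)^2/2}\le C/K .$$

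There are polynomially many such larger caps. By Chernoff's bound, with probability tending to 1 each contains at most $C\ell$ points.

Every layer removes a point from each closed half-space that still contains one. So if the remaining points lie within radius $j\eta$, then after $C\ell$ further layers they all have norm less than $(j-1)\eta$. Hence $L_K\le C\ell^{3/2}/\eta$. ∎
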